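# FUND THEOREMS IN PORTFOLIO ANALYSIS WITH LAW-INVARIANT DEVIATION MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The one-fund theorem of Rockafellar, Uryasev and Zabarankin concerns investors who share a deviation measure and a risk-free rate. It is extended here to a necessary and sufficient condition for an arbitrary class of investors to be served by $k$ funds in every one-period market with unrestricted short sales. The measures are taken to be law-invariant, lower semicontinuous and finite on bounded random variables, on an atomless probability space. No smoothness is assumed. The condition is that no investor need ever mix funds, except for the two funds of mean-variance theory. For a path-connected class, the number of funds required is one, two or infinite, and each case is identified explicitly.

Two consequences fix the scope of the known theorems. A law-invariant convex deviation functional, lower semicontinuous and finite on bounded variables but not assumed homogeneous, obeys the one-fund theorem in all bounded markets exactly when it is an increasing transform of a deviation measure. Otherwise no fixed number of funds suffices. Without a risk-free instrument, a fixed number of funds suffices only for multiples of standard deviation. All the failures occur in markets with finitely many scenarios.

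**Keywords:** *deviation measures, law invariance, one-fund theorem, two-fund theorem, basic fund, master fund, conditional value-at-risk, convex analysis.*

## 1 Introduction

Mean-variance theory has two ways of reducing a market to a few funds. With a risk-free instrument, one risky fund is enough [21]. Without it, or when investors face different risk-free rates, two are enough [1, 13]. Rockafellar, Uryasev and Zabarankin [18] showed that the first result survives when standard deviation is replaced by any deviation measure. Their "basic fund" depends on the measure and on the rate, but not on the return that the investor demands. They also remarked, without proof, that the two-fund theorem is inherently quadratic [18, footnote 11].

Later work has supplied sufficient conditions and examples. De Giorgi, Hens and Mayer [4] gave sufficient conditions for separation in general reward-risk models. Maier-Paape and Zhu [12] recovered the one-fund theorem for positively homogeneous convex risk functions and gave a counterexample to the two-fund theorem. Gasparavičius and Grigutis [6] worked out quadratic criteria that are not homogeneous. These results leave open whether a few more funds could make up for a loss of homogeneity, or for differences among investors in measure or rate. With expected utility that does happen: following Cass and Stiglitz [2], Dybvig and Liu [5] characterized the preferences with $k$-fund separation and constructed examples with many funds. We know of no corresponding characterization for deviation measures.

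We give one for measures that are law-invariant, lower semicontinuous and finite on bounded random variables. This covers standard deviation, the semideviations, conditional value-at-risk (CVaR) deviations and their mixtures, and the lower and upper ranges.

Our main result, Theorem 3, says that $k$ funds serve a class of investors in every market if and only if each member can always be assigned a single fund from a list of $k$, where two places on the list may be given over to the mean-variance pair. Theorem 4 deduces that a path-connected class needs one fund, two funds, or infinitely many. Theorem 5 drops homogeneity, weakens convexity, and determines exactly when the one-fund theorem then holds. A corollary proves the remark in [18] for these measures, with any fixed number of funds in place of two. Along the way, Theorem 1 shows that basic funds are unique under a density condition.

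The sufficiency statements rest on [18] and on mean-variance theory. The new work lies in necessity, and the tool for it is Theorem 2. It turns funds that are merely different into funds that are linearly independent, by adding securities whose risk is confined to rare events. On such events an investor acts like a minimizer of expected loss, an idea related to Machina's local utility [11]. A functional equation of Pexider type then shows that only quadratic losses can preserve a linear relation among the funds.

All the characterizations concern validity in every market. Special return distributions can yield separation for other reasons [19]. Law invariance is a real restriction, as an example in Section 7 shows.

## 2 Deviation and Quantiles

The probability space $\Omega$ is atomless throughout. A *deviation measure* [17, 18] is a functional $\mathcal D:\mathcal L^2(\Omega)\to[0,\infty]$ such that

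- (D1) $\mathcal D(X+C)=\mathcal D(X)$ for constants $C$,
- (D2) $\mathcal D(0)=0$, and $\mathcal D(\lambda X)=\lambda\mathcal D(X)$ for $\lambda>0$,
- (D3) $\mathcal D(X+X')\le\mathcal D(X)+\mathcal D(X')$,
- (D4) $\mathcal D(X)>0$ for nonconstant $X$.

We call $\mathcal D$ *admissible* if it is also lower semicontinuous, finite on bounded random variables, and law-invariant, meaning that $\mathcal D(X)$ depends only on the distribution of $X$. Standard deviation is denoted by $\sigma$.

Let $F_X$ be the distribution function of $X$. Let $q_X$ be its left-continuous quantile function, with $q_X(0)=\inf X$ and $q_X(1)=\sup X$ in the essential sense. For $0<\alpha<1$ put
$$\Lambda_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1q_X-\frac1\alpha\int_0^\alpha q_X=\frac{\mathrm{CVaR}_\alpha(X-EX)}{1-\alpha},\tag{1}$$
and put $\Lambda_0(X)=EX-\inf X$ and $\Lambda_1(X)=\sup X-EX$. Each $\Lambda_\alpha$ is a deviation measure. For bounded $X$, the value $\Lambda_\alpha(X)$ is continuous in $\alpha\in[0,1]$. For a finite nonnegative measure $m$ on $[0,1]$ we write $\Lambda_m=\int\Lambda_\alpha\,m(d\alpha)$.

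The minimization formula for CVaR [15] reads
$$\Lambda_\alpha(X)=\min_C E\,e_\alpha(X-C),\qquad e_\alpha(t)=\frac{t^+}{1-\alpha}+\frac{t^-}{\alpha},\tag{2}$$
with the minimum attained at $C=q_X(\alpha)$. For bounded $X$ it also holds at $\alpha=0,1$, under the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

We will often *clip* $X$ to an interval $[a,b]$, replacing it by $T=\min\{\max\{X,a\},b\}$. Both $T$ and $X-T$ are nondecreasing functions of $X$. Their quantile functions therefore add, and
$$\Lambda_\alpha(X)=\Lambda_\alpha(T)+\Lambda_\alpha(X-T).\tag{3}$$

The following is a form of Kusuoka's representation [10]; for deviation measures see [7, 17].

**Proposition 1** (mixed CVaR representation). *Let $\mathcal D$ be admissible, and let $M_{\mathcal D}$ be the set of $m$ such that $\Lambda_m\le\mathcal D$ on bounded random variables.*

(a) *$M_{\mathcal D}$ is convex and compact under weak convergence, and $\mathcal D(X)=\max_{m\in M_{\mathcal D}}\Lambda_m(X)$ for bounded $X$. In particular, clipping such an $X$ does not increase $\mathcal D$.*

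(b) *If $\mathcal F_j$ are increasing $\sigma$-fields and $E[X|\mathcal F_j]\to X$ in $\mathcal L^2$, then $\mathcal D(E[X|\mathcal F_j])\to\mathcal D(X)$.*

**Proof.** Being closed and sublinear, $\mathcal D$ is the support function of a set $\mathcal G\subset\mathcal L^2(\Omega)$. By D1 the elements of $\mathcal G$ have mean zero. Law invariance and the Hardy–Littlewood rearrangement theorem give $\mathcal D(X)=\sup_{G\in\mathcal G}\int_0^1q_Gq_X$. By Hoeffding's covariance formula, the integral equals $\Lambda_m(X)$ for the measure $m(d\alpha)=\alpha(1-\alpha)\,dq_G(\alpha)$ on $(0,1)$.

If $U$ is uniform on $[0,1]$, then $\Lambda_\alpha(U)=1/2$ for all $\alpha$. Hence these measures, and all measures in $M_{\mathcal D}$, have mass at most $2\mathcal D(U)$. Since $M_{\mathcal D}$ is closed and convex, (a) follows. Jensen's inequality in (2) shows that conditioning does not increase $\Lambda_\alpha$ for $0<\alpha<1$, so it does not increase $\mathcal D$. Lower semicontinuity then gives (b). □

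**Proposition 2** (convergence). *Let $X^j$ be uniformly bounded and converge in distribution to $X$, and let $m^j\to m$ weakly.*

(a) *If $m(\{0,1\})=0$, then $\Lambda_{m^j}(X^j)\to\Lambda_m(X)$.*

(b) *If $\inf X^j\to\inf X$ and $\sup X^j\to\sup X$, the same holds for any $m$, and $\mathcal D(X^j)\to\mathcal D(X)$ for every admissible $\mathcal D$.*

**Proof.** The two tail averages in (1) are uniformly bounded, continuous, nondecreasing functions of $\alpha$. They converge pointwise on $(0,1)$ to those of $X$, hence uniformly on compact subintervals. This gives (a). In (b) they converge at the endpoints too, hence uniformly on $[0,1]$, and Proposition 1(a) applies. □

## 3 Portfolio Framework

A *market* $(r,p)$ consists of $d\ge2$ risky instruments with gains $r=(r_1,\dots,r_d)$ in $\mathcal L^2(\Omega)$ and prices $p\in\mathbb R^d$. A portfolio $x\in\mathbb R^d$ has gain $x^\top r$ and price $x^\top p$. We write $\bar r=Er$, and $\Sigma$ for the covariance matrix of $r$.

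**Basic Assumptions.**

- (A1) $\Sigma$ is nonsingular.
- (A2) $\bar r$ and $p$ are linearly independent.
- (A3) $\mathcal D(\pm r_i)<\infty$ for every $i$ and every deviation measure under consideration.

Passing to a basis of portfolios of price 1 turns these into the assumptions of [18]. A market is *bounded* if $r$ is bounded, and *finite* if $r$ takes finitely many values. In both cases A3 is automatic for admissible measures.

An *investor* is a pair $(\mathcal D,r_0)$, with $\mathcal D$ admissible and $r_0\in\mathbb R$ the rate at which the investor borrows and lends. The investor's vector of expected excess gains is $\mu=\bar r-r_0p\ne0$. For a risk premium $\Delta>0$, the problem is to
$$\text{minimize }\mathcal D(x^\top r)\ \text{ subject to }\ x^\top\mu\ge\Delta.\tag{4}$$
The solutions for $\Delta=1$ are the *basic funds*. They exist and satisfy $x^\top\mu=1$, and the solutions for any $\Delta>0$ are their multiples by $\Delta$. This is the one-fund theorem [18, Proposition 5 and Theorem 2]. A basic fund of nonzero price, positively rescaled to price $\pm1$, is a *master fund*.

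The basic fund of $(\sigma,r_0)$ is $\Sigma^{-1}\mu/\mu^\top\Sigma^{-1}\mu$. An investor is *classical* in a given market if this portfolio is one of that investor's basic funds. Whatever the rate, this portfolio lies in the *mean-variance plane* spanned by $\Sigma^{-1}\bar r$ and $\Sigma^{-1}p$.

**Definition 1** (regular markets). *A random vector $r$, or a market with gains $r$, is regular if $r$ has a density that is positive inside a compact convex body $S$ and zero outside, and $S$ has only one supporting hyperplane at each boundary point.*

**Proposition 3** (stability and approximation).

(a) *Let $f^j$ and $f$ be finite sublinear functions on $\mathbb R^d$, positive away from $0$, with $f^j\to f$ pointwise. Let $\mu^j\to\mu\neq0$. If $x^j$ minimizes $f^j$ subject to $x^\top\mu^j=1$, then the sequence $x^j$ is bounded, and its cluster points minimize $f$ subject to $x^\top\mu=1$.*

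(b) *For each bounded vector $r$ there are regular vectors $r^j$ whose means and covariances converge to those of $r$, with $\mathcal D(x^\top r^j)\to\mathcal D(x^\top r)$ for all $x$ and all admissible $\mathcal D$.*

(c) *For each square-integrable vector $r$ there are finitely valued vectors $r^j$ with the same convergence properties.*

**Proof.** In (a) the convergence is uniform on compact sets [14, Theorem 10.8], so $f^j\ge\varepsilon|\cdot|$ for some $\varepsilon>0$ and all large $j$. Compare $x^j$ with $x/x^\top\mu^j$, where $x^\top\mu=1$.

For (b), let $K$ be the convex hull of the support of $r$, and let $V$ be the closed ball of radius $1/j$ about the origin. With probability $1-1/j$, let $r^j$ be distributed as $r$ plus an independent uniform point of $V$. Otherwise let it be uniform on $K+V$. This law is regular, and Proposition 2(b) applies. For (c), condition on increasing finite partitions that generate $r$ and use Proposition 1(b). □

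Uniqueness of basic funds is left unresolved in [18]. Finite markets are studied in [8], and strong convexity of particular deviation functionals under density assumptions in [3]. The next proof uses the known fact that CVaR is additive only on variables with a common tail event; cf. [22].

**Theorem 1** (uniqueness of funds). *An investor $(\mathcal D,r_0)$ has exactly one basic fund in every regular market. The same is true if $\mathcal D$ is finite on $\mathcal L^2(\Omega)$ and $r$ has a density that is positive on an open convex set and zero elsewhere.*

**Proof.** Suppose $x\ne x'$ are basic funds, with gains $X$ and $X'$. They are not parallel, since $x^\top\mu=x'^\top\mu=1$. Their midpoint is feasible, so $\mathcal D(X+X')=\mathcal D(X)+\mathcal D(X')$.

Take $m$ with $\Lambda_m\le\mathcal D$ on the portfolio gains and with equality at $X+X'$. In the regular case it comes from Proposition 1(a). In the other case $\mathcal D$ is continuous, so the supremum over $\mathcal G$ in that proof is attained, and $m$ is carried by $(0,1)$. As $m\neq0$ and each $\Lambda_\alpha$ is subadditive, there is an $\alpha$ with
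$$\Lambda_\alpha(X+X')=\Lambda_\alpha(X)+\Lambda_\alpha(X').$$

If $0<\alpha<1$, the lower $\alpha$-tail averages add. The lower $\alpha$-tail event of $X+X'$ is then almost surely that of $X$ and also that of $X'$. Thus two half-spaces with normals $x$ and $x'$, whose boundaries meet the interior of the support, cut the support in the same set up to measure zero. This makes $x$ and $x'$ parallel.

If $\alpha=0$, some point of $S$ minimizes both linear forms, and again they are parallel by Definition 1. The case $\alpha=1$ is symmetric. □

This settles the borderline cases of [18, Theorem 6] in such markets. By [18, Theorem 5], the unique basic fund has price zero exactly when $r_0$ lies in the closed threshold interval $[\hat r_0^-,\hat r_0^+]$. There is no master fund for those rates, and exactly one for every other rate.

The next fact uses the familiar argument that links linear expansion paths to homothetic preferences.

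**Proposition 4** (funds determine the measure). *If $(\mathcal D,r_0)$ and $(\mathcal D',r_0)$ have the same basic fund in every regular market with three instruments, then $\mathcal D$ and $\mathcal D'$ are proportional.*

**Proof.** Fix a regular vector $r$ in $\mathbb R^3$. By shifting its mean and choosing $p$, we can produce any $\mu\ne0$ without changing the deviations. Let $x(\mu)$ be the common basic fund, and let
$$h(\mu)=\max\{x^\top\mu\mid\mathcal D(x^\top r)\le1\}.$$
The unique maximizer is $h(\mu)x(\mu)$. Hence $h$ is differentiable away from $0$, with $\nabla\log h=x(\mu)$. The function $h'$ associated with $\mathcal D'$ satisfies the same equation, so $h/h'$ is constant. By polarity, $\mathcal D(x^\top r)/\mathcal D'(x^\top r)$ is constant for $x\ne0$.

For bounded $X$ and $Y$, approximate $(X,Y,0)$ as in Proposition 3(b) to get $\mathcal D(X)\mathcal D'(Y)=\mathcal D(Y)\mathcal D'(X)$. Proposition 1(b) extends the proportionality to $\mathcal L^2(\Omega)$. □

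## 4 Dispersal by Rare Events

**Definition 2** (dispersal). *A market disperses $n$ investors if, however one basic fund is chosen for each of them, the $n$ funds are linearly independent.*

Two preliminary facts are needed to construct such markets. The first replaces a deviation measure by an expected loss at an optimal portfolio. Its part (a) is close to results on the inverse portfolio problem [9]. For $0<\beta<1$ let
$$\psi_m(\beta)=\int_{[0,\beta]}\frac{m(d\alpha)}{1-\alpha}-\int_{(\beta,1]}\frac{m(d\alpha)}{\alpha}.$$
This function is nondecreasing, and it jumps exactly at the atoms of $m$ in $(0,1)$. If $m(\{0,1\})=0$, Fubini's theorem gives
$$\int_0^1\psi_m=0,\qquad\Lambda_m(Z)=\int_0^1\psi_m\,q_Z\quad\text{for bounded }Z.\tag{5}$$

**Proposition 5** (local loss function). *Let $\mathcal D$ be admissible and $R$ a bounded random vector. Suppose $x$ minimizes $\mathcal D(y^\top R)$ subject to $y^\top\mu=1$, and put $X=x^\top R$. Then some $m\in M_{\mathcal D}$ has the following properties.*

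(a) *$\Lambda_m(X)=\mathcal D(X)\le\Lambda_m(y^\top R)$ for all feasible $y$.*

(b) *The convex function $u(t)=\int e_\alpha(t-q_X(\alpha))\,m(d\alpha)$, with values in $[0,\infty]$, satisfies $Eu(X)=\mathcal D(X)\le Eu(y^\top R)$ for all feasible $y$.*

(c) *On $(\inf X,\sup X)$ the function $u$ is finite, with right derivative $\psi_m(F_X(t))$.*

**Proof.** The expression $\Lambda_m(y^\top R)$ is continuous and convex in $y$, and continuous and affine in $m$ on the compact convex set $M_{\mathcal D}$. The minimax theorem [20] gives an $m$ with $\inf_y\Lambda_m(y^\top R)=\mathcal D(X)$, which proves (a). By (2) and Tonelli's theorem, $Eu(Z)\ge\Lambda_m(Z)$ for bounded $Z$, with equality at $Z=X$. This proves (b).

For $t$ as in (c), we have $q_X(\alpha)<t$ for $\alpha$ near $0$ and $q_X(\alpha)>t$ for $\alpha$ near $1$. The integrand and its slopes are therefore bounded, locally uniformly in $t$. Differentiate under the integral, noting that $q_X(\alpha)\le t$ if and only if $\alpha\le F_X(t)$. □

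The second fact explains the exceptional role of mean-variance theory.

**Proposition 6** (richness of moments). *Let $B=I_1\times\dots\times I_n$ be a product of open intervals, and let $W:\mathbb R^n\to\mathbb R^s$ be linear and onto, with kernel $L$. Assume that the coordinates $z_1,\dots,z_n$ are pairwise linearly independent as forms on $L$, and that $z_i$ maps $L\cap B$ onto $I_i$. For $i$ in a subset $J$ of the indices, let $g_i:I_i\to\mathbb R$ be nondecreasing and nonconstant, with at most two of the $g_i$ affine. Then the vectors*
$$\Big(\int g_i(z_i)\,W(z)\,\rho(z)\,dz\Big)_{i\in J}$$
*fill $(\mathbb R^s)^J$ as $\rho$ ranges over the bounded nonnegative measurable functions with compact support in $B$.*

**Proof.** These vectors form a convex cone. If it is not the whole space, it lies in a closed half-space. There are then linear forms $\ell_i$, $i\in J$, vanishing on $L$ and not all zero, such that
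$$\sum_{i\in J}g_i(z_i)\,\ell_i(z)\ge0\tag{6}$$
almost everywhere in $B$. Call $z\in B$ *good* if $g_i$ is continuous at $z_i$ for each $i\in J$. Then (6) holds at all good points.

Let $H\supset L$ be the common kernel of the $\ell_i$, of codimension $c\ge1$. Put $O=H\cap B$. This set is open in $H$, almost all its points are good, and $z_i$ maps it onto $I_i$.

Take a good $z\in O$ and any $h\in\mathbb R^n$. The point $z+th$ is good for all but countably many small $t$. Apply (6) there, divide by $t$, and let $t\to0$ from either side. This yields $\sum_{i\in J}g_i(z_i)\ell_i(h)=0$. Thus the functions $g_i(z_i)$ on $O$, taken up to null sets, satisfy $c$ independent linear relations. Their span has dimension at most $|J|-c$.

Choose $J_0\subset J$ maximal such that the forms $z_i$, $i\in J_0$, are independent on $H$. Then $|J_0|\ge|J|-c$. Complete these forms to a coordinate system on $H$, and take derivatives in the sense of distributions. If $\sum_{J_0}\gamma_ig_i(z_i)=0$ on $O$, differentiation in $z_i$ gives $\gamma_ig_i'=0$ on $I_i$, so $\gamma_i=0$. The functions indexed by $J_0$ are therefore independent. It follows that they are a basis of the span and that $|J_0|=|J|-c$.

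Pick $l\in J\setminus J_0$. Almost everywhere on $O$ we have relations
$$z_l=\sum_{i\in J_0}\lambda_iz_i,\qquad g_l(z_l)=\sum_{i\in J_0}\gamma_ig_i(z_i).$$
By pairwise independence, at least two of the $\lambda_i$ are nonzero, say $\lambda_1$ and $\lambda_2$. Differentiating the second relation in $z_1$ and $z_2$ gives $\lambda_1\lambda_2g_l''=0$ on $I_l$. So $g_l$ is affine, with a slope $\kappa>0$. Differentiating only once gives $\gamma_ig_i'=\kappa\lambda_i\ne0$ on $I_i$ for $i=1,2$. Hence $g_1$, $g_2$ and $g_l$ are all affine, contrary to assumption. □

**Theorem 2** (dispersal of distinct funds). *Suppose that in some regular market $n\ge2$ investors have pairwise nonparallel basic funds, and at most two of these investors are classical. Then they are dispersed by a finite market with $n$ instruments.*

**Proof.** It suffices to disperse them by a bounded market of any size. Indeed, choose one basic fund for each investor in such a market, and take these as the only instruments. Each investor's minimum is unchanged, so dispersal persists. By Proposition 3(a), it also persists under small perturbations, because a limit of dependent choices is dependent. We can therefore adjust means and prices to secure A2, and then apply Proposition 3(c).

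Let $(r,p)$ be the given market, with support $S$. Let the investors have measures $\mathcal D_i$, excess vectors $\mu_i$ and basic funds $x_i$. If the $x_i$ are independent, we are done by Theorem 1. Suppose they are dependent.

*Step 1: coordinates.* Put $X_i=x_i^\top r$, $I_i=(a_i,b_i)=(\inf X_i,\sup X_i)$, and
$$B=I_1\times\dots\times I_n,\qquad L=\{(x_1^\top y,\dots,x_n^\top y)\mid y\in\mathbb R^d\}.$$
The coordinates are pairwise independent on $L$. The image of the interior of $S$ lies in $L\cap B$ and projects onto each $I_i$. By Definition 1, no point of $S$ is extremal for two of the forms $x_i$. Therefore:

(∗) for each endpoint of $I_i$, some $z^*\in L$ has $z_i^*$ equal to that endpoint and $z_l^*\in I_l$ for all $l\ne i$.

Let $s=n-\dim L$. Choose $t_1,\dots,t_n\in\mathbb R^s$ so that the vectors $(x_i,t_i)$ are linearly independent. Fix $\eta>0$ so small that they stay independent when each $x_i$ and each $t_i$ is moved by at most $\eta$. The map $(y,w)\mapsto(x_i^\top y+t_i^\top w)_i$ is onto $\mathbb R^n$. It has a linear right inverse $(Y,W)$, so that
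$$z_i=x_i^\top Y(z)+t_i^\top W(z)\qquad(i=1,\dots,n).\tag{7}$$
By counting dimensions, $\mathbb R^n$ is the direct sum of $L$ and the image of the injective map $w\mapsto(t_i^\top w)_i$. Hence $W$ is onto, with kernel $L$. Since $z_i$ does not vanish identically on $L$, the map $W$ also takes the hyperplane $\{z_i=0\}$ onto $\mathbb R^s$.

*Step 2: enlarged markets.* A *test* is a probability density that is a positive, rational-valued step function on a rational grid in a closed rational box contained in $B$, and is zero outside that box. List the tests as $\rho_1,\rho_2,\dots$.

For $j\ge2$, define a random vector $(R,W^1,\dots,W^j)$ in $\mathbb R^d\times(\mathbb R^s)^j$ as follows.

- With probability $1-1/j$, the vector $R$ has the law of $r$ and every $W^l$ is zero.
- For each $l\le j$, with probability $1/j^2$, a point $z$ is drawn from $\rho_l$. Then $R=Y(z)$ and $W^l=W(z)$, and the other blocks are zero.

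Market $j$ has these gains, shifted by constants so that their mean is $(\bar r,0)$. Its price vector is $(p,0)$. Assumptions A1 and A2 hold, and investor $i$ has excess vector $(\mu_i,0)$. The shifts do not affect deviations, so we calculate with the unshifted vector.

Assume that none of these markets disperses the investors. For each $j$, take a linearly dependent choice of basic funds $(x_i^j,w_i^{j,1},\dots,w_i^{j,j})$, with unshifted gains $X_i^j$. We will pass to subsequences finitely many times. In the next two steps $i$ is fixed and mostly omitted.

*Step 3: the original holdings converge.* For $y^\top\mu=1$, the portfolio $(y,t_i,\dots,t_i)$ is feasible in market $j$. Its unshifted gains $Z^j(y)$ are uniformly bounded and converge in distribution to $y^\top r$. By (7), $Z^j(x)$ has infimum $a$ and supremum $b$. Proposition 2(b) gives
$$\mathcal D(X^j)\le\mathcal D(Z^j(x))\to\mathcal D(X).$$

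Pass to a subsequence with $x^j/|x^j|\to v$ and $|x^j|\to\lambda\in(0,\infty]$. Clip $X^j/|x^j|$ to the range of $v^\top r$. The clipped variables converge to $v^\top r$ in the manner required by Proposition 2(b). Hence
$$\liminf_j\ \mathcal D(X^j)/|x^j|\ge\mathcal D(v^\top r)>0.$$
It follows that $\lambda<\infty$ and that $\lambda v$ is a basic fund in the original market. By Theorem 1, $\lambda v=x$. Thus $x^j\to x$, and $X^j\to X$ in distribution.

*Step 4: the loss functions converge.* Take $m^j$ and $u^j$ from Proposition 5, applied in market $j$. We may assume $m^j\to m$ weakly. Let $T^j$ be $X^j$ clipped to $[a,b]$. By (3) and Proposition 5(a),
$$\Lambda_{m^j}(T^j)+\Lambda_{m^j}(X^j-T^j)=\mathcal D(X^j)\le\Lambda_{m^j}(Z^j(x)).$$
The first and last terms both tend to $\Lambda_m(X)$, by Proposition 2(b). Therefore
$$\Lambda_{m^j}(X^j-T^j)\to0,\qquad\mathcal D(X^j)\to\Lambda_m(X).\tag{8}$$
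Also $\mathcal D(X^j)\ge\mathcal D(T^j)\to\mathcal D(X)>0$, so $m\ne0$.

The function $F_X$ maps $I$ homeomorphically onto $(0,1)$. Put $g=\psi_m\circ F_X$. By Proposition 5(c), the right derivatives of the $u^j$ converge to $g$ at its continuity points. Being monotone, they are eventually uniformly bounded on each compact subinterval of $I$. The values of the $u^j$ are eventually bounded there too, because $u^j\ge0$, the numbers $Eu^j(X^j)$ are bounded, and $X^j\to X$ in distribution. Along a subsequence, then, $u^j\to u$ uniformly on compact subintervals of $I$, where $u$ is a primitive of $g$.

Call the index $i$ *ordinary* if $m(\{0,1\})=0$, and *extreme* otherwise.

For an ordinary index, $g$ is nonconstant, since $m\neq0$. If $g$ is affine, the investor is classical. To see this, note from (5) that then $\psi_m=c(q_X-EX)$ for some $c>0$. For $y^\top\mu=1$ we get from (8), Proposition 5(a), Proposition 2(a) and the Cauchy–Schwarz inequality that
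$$c\,\sigma^2(X)=\Lambda_m(X)\le\lim_j\Lambda_{m^j}(Z^j(y))=\Lambda_m(y^\top r)\le c\,\sigma(X)\,\sigma(y^\top r).$$
So $x$ minimizes standard deviation. Consequently at most two ordinary indices have affine $g_i$.

For an extreme index, suppose $m(\{0\})>0$. The case $m(\{1\})>0$ is symmetric, here and below, with $b$ in place of $a$. We claim that
$$\inf\{u^j(t)\mid t\le a-2\kappa\}\to\infty\qquad\text{for every }\kappa>0.\tag{9}$$
If $q_{X^j}(\alpha)<a-\kappa$, the $\alpha$-quantile of $X^j-T^j$ is below $-\kappa$. Then (2) gives $\Lambda_\alpha(X^j-T^j)\ge\kappa P\{X^j\ge a\}$, and this probability tends to 1. By (8), the set of such $\alpha$ has $m^j$-measure tending to zero.

For any other $\alpha$ in $[0,\beta)$ and any $t\le a-2\kappa$, we have $e_\alpha(t-q_{X^j}(\alpha))\ge\kappa/\beta$. Since $\liminf_j m^j([0,\beta))\ge m(\{0\})$, the lower limit in (9) is at least $\kappa\,m(\{0\})/\beta$. Letting $\beta\to0$ proves (9).

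*Step 5: choice of a test.* We find a test $\rho$ and a radius $\eta'\in(0,\eta]$ with two properties.

(T1) For ordinary $i$, the values $z_i+v^\top W(z)$ stay in a compact subinterval of $I_i$ when $z\in\operatorname{supp}\rho$ and $|v|\le\eta'$, and
$$\min_{|v|=\eta'}\int\big[u_i(z_i+v^\top W(z))-u_i(z_i)\big]\rho(z)\,dz>0.$$

(T2) For extreme $i$ and every $v$ with $|v|=\eta$, the set $\{z\mid z_i+v^\top W(z)<a_i\}$ has positive probability under $\rho$.

Let $i$ be extreme and $|v|=\eta$. Take $z^*$ from (∗) with $z_i^*=a_i$, and take $h$ with $h_i=0$ and $v^\top W(h)<0$. Start from $z^*+\varepsilon h$ and increase the $i$th coordinate by $\varepsilon^2$. For small $\varepsilon>0$ this gives a point of $B$ satisfying the inequality in T2. That inequality is an open condition on $(z,v)$, and the sphere $|v|=\eta$ is compact. So T2 holds for every density that is positive on a sufficiently large closed rational box $K\subset B$.

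For each ordinary $i$, choose a point of increase $\tau_i$ of $g_i$, so that $g_i(t)<g_i(t')$ whenever $t<\tau_i<t'$. Enlarge $K$ until $\tau_i$ is interior to its $i$th side. By Proposition 6, we can add a nonnegative function to the indicator of $K$ and obtain a bounded $\rho^*$, with compact support in $B$, such that
$$\int g_i(z_i)\,W(z)\,\rho^*(z)\,dz=0\qquad\text{for all ordinary }i.\tag{10}$$
Let $K'\subset B$ be a closed rational box containing that support. Choose $\eta'$ so small that the first requirement of T1 holds on $K'$. By (10), the integral in T1 for $\rho^*$ equals
$$\int\big[u_i(z_i+v^\top W(z))-u_i(z_i)-g_i(z_i)\,v^\top W(z)\big]\rho^*(z)\,dz.$$
The bracket is nonnegative. It is positive wherever $\tau_i$ lies strictly between $z_i$ and $z_i+v^\top W(z)$. That happens on a nonempty open subset of $K$, because $v^\top W$ is nonconstant on the hyperplane $\{z_i=\tau_i\}$. The integral is thus positive and continuous in $v$, so its minimum over the sphere is positive.

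The integrands in T1 are uniformly bounded on $K'$. We may therefore approximate $\rho^*$ in $\mathcal L^1(K')$ by a positive rational step function and normalize it. This produces a test $\rho=\rho_l$ satisfying T1 and T2.

*Step 6: conclusion.* For $j\ge l$, the holdings in block $l$ are unconstrained and affect the unshifted gain only on the $l$th rare event. By Proposition 5(b) and (7), the vector $v=w_i^{j,l}-t_i$ minimizes the convex function
$$\Phi_i^j(v)=\int u_i^j\big(z_i+v^\top W(z)+(x_i^j-x_i)^\top Y(z)\big)\,\rho_l(z)\,dz.$$
The last term inside $u_i^j$ tends uniformly to zero. In particular, $\Phi_i^j(0)$ has a finite limit.

For ordinary $i$, uniform convergence and T1 show that eventually $\Phi_i^j>\Phi_i^j(0)$ on the whole sphere $|v|=\eta'$.

For extreme $i$, the infimum of $\Phi_i^j$ over the sphere $|v|=\eta$ tends to infinity. Indeed, let $v^j\to v$ on that sphere. By T2, there is a $\kappa>0$ such that $z_i+v^\top W(z)<a_i-3\kappa$ on a set of positive probability. Apply (9) on that set, and $u_i^j\ge0$ elsewhere, to get $\Phi_i^j(v^j)\to\infty$.

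In both cases convexity yields $|w_i^{j,l}-t_i|<\eta$ for large $j$. Since $x_i^j\to x_i$, the vectors $(x_i^j,w_i^{j,l})$, $i=1,\dots,n$, are eventually linearly independent. They are images of the chosen basic funds under a single linear projection. This contradicts the dependence of those funds. □

A dispersing finite market can also be made arbitrage-free at each of the $n$ rates. Multiplying $r-\bar r$ by a constant $\lambda>0$ changes no basic fund. For large $\lambda$, every nonzero portfolio has a negative excess gain in some scenario.

## 5 Fund Theorems for Classes of Investors

**Definition 3** (fund number). *A nonempty class $\mathcal C$ of investors is served by $k$ funds if, in every market, there are $k$ portfolios whose span contains a basic fund of each member. The fund number of $\mathcal C$ is the least such $k$, or $\infty$ if there is none.*

By homogeneity, such a span contains a solution of (4) for every member and every $\Delta>0$. In these terms, the one-fund theorem of [18] says that a class with one member has fund number 1.

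**Theorem 3** (general $k$-fund theorem). *For any nonempty class $\mathcal C$ of investors and any $k\ge1$, the following are equivalent.*

(a) *$\mathcal C$ is served by $k$ funds.*

(b) *No $k+1$ members of $\mathcal C$ are dispersed by a finite market with $k+1$ instruments.*

(c) *In every market, at least one of the following holds:*

- (c1) *there is a list of $k$ portfolios such that each member has a basic fund that is a multiple of one of them;*
- (c2) *$k\ge2$, and there is a list of $k-2$ portfolios such that each member either is classical or has a basic fund that is a multiple of one of them.*

**Proof.** Plainly (a) implies (b). Also (c) implies (a), since the mean-variance plane serves all classical members.

Assume (b), and consider first a regular market, where basic funds are unique. Let $N_1$ be the number of distinct lines spanned by the funds of nonclassical members. Let $N_2$ be the number of further lines spanned by the funds of classical members. If $N_1+\min\{N_2,2\}>k$, we can select $k+1$ members satisfying the hypothesis of Theorem 2, which contradicts (b). So either $N_2\le2$ and $N_1+N_2\le k$, which gives (c1), or $N_2>2$ and $N_1\le k-2$, which gives (c2).

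Next, condition (c) passes to the limit along the approximations in Proposition 3(b) and 3(c), with prices held fixed. The approximating markets eventually satisfy A1 and A2. Along a subsequence the same alternative holds, and the listed portfolios, normalized to unit length, converge. For any given member, there is a further subsequence along which either the same entry of the list is used or the member is always classical. Proposition 3(a), together with the convergence of means and covariances, gives the corresponding property in the limit.

Thus (c) extends from regular markets to bounded markets, and from those to all markets. □

One consequence is that $k$ funds serve a class as soon as they serve each of its subclasses with at most $k+1$ members. Another is that a class with infinite fund number admits no reduction at all in some markets. For every $n\ge2$, there is a finite market with $n$ instruments in which $n-1$ funds are too few.

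Call $\mathcal C$ *path-connected* if any two members are joined within $\mathcal C$ by a family $(\mathcal D_t,r_{0,t})$, $0\le t\le1$, such that $r_{0,t}$ and $\mathcal D_t(X)$ are continuous in $t$ for each bounded $X$.

**Theorem 4** (one fund, two funds, or infinitely many). *The fund number of a path-connected class of investors is*

(a) *$1$, if all members have the same rate and proportional deviation measures;*

(b) *$2$, if more than one rate occurs and all the measures are multiples of $\sigma$;*

(c) *$\infty$ in every other case.*

**Proof.** Case (a) is the one-fund theorem. In case (b), the mean-variance plane serves everyone, and different rates give independent funds by A2.

Suppose now that the fund number is finite. In a regular market, Theorem 1 and Proposition 3(a) show that the members' basic funds form a path-connected subset of $\mathbb R^d\setminus\{0\}$.

If there is only one rate, these funds all lie on the hyperplane $x^\top\mu=1$. By Theorem 3(c) there are finitely many of them, so there is just one. Proposition 4 puts us in case (a).

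Otherwise take any member $(\mathcal D,r_0)$, and another member $(\mathcal D',r_0')$ with $r_0'\ne r_0$. By Theorem 3(c), the funds in a regular market lie in the union of the mean-variance plane and finitely many lines through $0$. By connectedness, they all lie in that plane or all lie on one line.

Fix a centered regular vector in $\mathbb R^3$ and any $\mu\ne0$. Let $x$ be the corresponding basic fund for $\mathcal D$. Take any $\mu'\ne0$ with $x^\top\mu'=0$. Then $\mu$ and $\mu'$ are independent, and we can choose $\bar r$ and $p$ so that
$$\bar r-r_0p=\mu,\qquad\bar r-r_0'p=\mu'.$$
The second member's fund $x'$ satisfies $x'^\top\mu'=1$, so it is not parallel to $x$. Hence $x$ lies in the mean-variance plane, which means that $\Sigma x\in\operatorname{span}\{\mu,\mu'\}$.

Two independent choices of $\mu'$ now show that $\Sigma x$ is a multiple of $\mu$. Thus $\mathcal D$ and $\sigma$ have the same basic fund in every regular market with three instruments. Proposition 4 puts us in case (b). □

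For instance, no finite number of funds serves the users of CVaR deviation at a common rate when their confidence levels fill a nondegenerate interval. The same is true of the users of one CVaR deviation whose risk-free rates fill such an interval.

## 6 Scope of the One-Fund and Two-Fund Theorems

We now drop positive homogeneity and weaken convexity. Consider $\mathcal N:\mathcal L^2(\Omega)\to[0,\infty]$ with the following properties.

- (N1) $\mathcal N$ is law-invariant, $\mathcal N(X+C)=\mathcal N(X)$, and $\mathcal N(0)=0$.
- (N2) The sets $\{X\mid\mathcal N(X)\le c\}$ are closed and convex.
- (N3) For nonconstant $X$, $\mathcal N(tX)\to\infty$ as $t\to\infty$. If $X$ is also bounded, $\mathcal N(tX)$ is finite, continuous and strictly increasing in $t\ge0$.

These properties hold for every law-invariant, closed, convex functional that is finite on bounded variables, ignores added constants, vanishes on constants, and is positive otherwise. Convex deviations without homogeneity are central in [16].

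Fix $r_0$, and let $\mathcal P_{\mathcal N}(\Delta)$ denote problem (4) with $\mathcal N$ in place of $\mathcal D$. Say that $k$ funds *suffice* in a market if the span of some $k$ portfolios contains a solution of $\mathcal P_{\mathcal N}(\Delta)$ for every $\Delta>0$.

**Theorem 5** (one-fund theorem in necessary and sufficient form). *Under N1–N3, the following are equivalent.*

(a) *One fund suffices in every bounded market.*

(b) *For some $k$, $k$ funds suffice in every finite market.*

(c) *$\mathcal N=\varphi\circ\mathcal D$ for an admissible deviation measure $\mathcal D$ and an increasing homeomorphism $\varphi$ of $[0,\infty]$.*

*If these fail, then for every $n\ge2$ there is a finite market with $n$ instruments in which $n-1$ funds do not suffice.*

**Proof.** The one-fund theorem shows that (c) implies (a), and (a) implies (b). For $c>0$ consider the gauge
$$\mathcal D_c(X)=\inf\{\lambda>0\mid\mathcal N(X/\lambda)\le c\}.$$
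By N1–N3 it is an admissible deviation measure, and $\mathcal D_c(X)\le1$ if and only if $\mathcal N(X)\le c$. For bounded nonconstant $X$, we have $\mathcal D_c(X)=1/t$, where $t$ is determined by $\mathcal N(tX)=c$. This is continuous in $c$, so the class $\mathcal C=\{(\mathcal D_c,r_0)\mid c>0\}$ is path-connected.

In a bounded market, let $\delta_c$ be the $\mathcal D_c$-deviation of a basic fund of $(\mathcal D_c,r_0)$. Every $x$ that is feasible in $\mathcal P_{\mathcal N}(1/\delta_c)$ satisfies
$$\mathcal D_c(x^\top r)\ge\delta_c\,x^\top\mu\ge1.$$
Hence $\mathcal N(x^\top r)\ge c$, with equality exactly when $\delta_cx$ is such a basic fund. So any funds that suffice for $\mathcal N$ in this market span a basic fund of every member of $\mathcal C$.

If $\mathcal C$ has infinite fund number, Theorem 3 now gives the last assertion of the theorem, and (b) fails. Otherwise the $\mathcal D_c$ are proportional, by Theorem 4. Take a bounded $X_0$ with $\mathcal D_1(X_0)=1$, and put $\varphi(t)=\mathcal N(tX_0)$ and $\varphi(\infty)=\infty$. Evaluation at $X_0$ gives $\mathcal D_c=\mathcal D_1/\varphi^{-1}(c)$. Thus $\mathcal N(X)\le c$ if and only if $\varphi(\mathcal D_1(X))\le c$, for every $c>0$. This is (c). □

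The entropic deviation $\mathcal N(X)=\log E\exp(EX-X)$ is an example with no fund theorem of any finite order. For bounded $X$, we have $\mathcal N(tX)\sim t^2\sigma^2(X)/2$ as $t\to0$, so (c) would make $\mathcal N$ a function of $\sigma$ on bounded variables. But $\mathcal N(tX)/t\to EX-\inf X$ as $t\to\infty$, and this limit is not a function of $\sigma(X)$.

Finally, suppose there is no risk-free instrument. A portfolio of price 1 is *efficient* if no other portfolio of price 1 does at least as well in both expected gain and deviation, and better in one of them.

**Corollary** (uniqueness of the two-fund theorem). *Let $\mathcal D$ be admissible and not a multiple of $\sigma$. For every $n\ge2$, there are a finite market with $n$ instruments and $n$ points on its efficient frontier such that any portfolios of price 1 yielding those points are linearly independent.*

**Proof.** Apply Theorems 3 and 4 to the class $\{(\mathcal D,r_0)\mid r_0\in\mathbb R\}$. Some finite market disperses $2n$ of its members. Choose a basic fund for each of them.

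At most one of these funds has price zero. Two such funds would each be feasible for the other's problem, so one of them would be optimal in both. Hence $n$ of the funds have prices of the same strict sign. We may take this sign to be positive, because negating $p$ and all the rates changes no excess vector. Rescale these $n$ funds to price 1 and use them as the instruments of a new market.

Suppose a portfolio of price 1 in the new market does at least as well as instrument $i$ in both respects. Instrument $i$ minimizes the ratio of deviation to positive expected excess gain at the $i$th rate. The portfolio must therefore have the same expected gain and the same deviation, and it is a positive multiple of a basic fund of investor $i$. So each instrument is efficient, and dispersal gives the claimed independence.

The expected gains of the instruments are not all equal, since otherwise one of least deviation would serve all $n$ investors. Thus A2 holds as well. □

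## 7 Examples on Connectedness and Law Invariance

Connectedness cannot be omitted from Theorem 4. Fix distinct levels $\alpha_1,\dots,\alpha_n\in(0,1)$, with $n\ge2$, and put
$$\Gamma_i=\sqrt{\alpha_i(1-\alpha_i)}\,\Lambda_{\alpha_i}.$$
Then $\Gamma_i(X)$ is the inner product in $\mathcal L^2(0,1)$ of $q_X-EX$ with the standardized indicator of $(\alpha_i,1)$. These standardized indicators are distinct unit vectors. For small $\varepsilon>0$, therefore, no $X$ satisfies $(1+\varepsilon)\Gamma_i(X)>\sigma(X)$ for two different indices. Define
$$\mathcal D_i=\max\{\sigma,(1+\varepsilon)\Gamma_i\}.$$

These measures are admissible. Evaluation at the two-valued variables corresponding to the levels $\alpha_i$ shows that no two are proportional. All of them dominate $\sigma$, and at the mean-variance fund all but at most one agree with $\sigma$. At a common rate, then, at most one of the $n$ investors is nonclassical in any market. By Proposition 4 the fund number is exactly 2, however large $n$ is.

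Law invariance cannot be omitted either. For $k\ge2$, let $Z_1,\dots,Z_k$ be bounded and orthonormal with mean zero. For $\theta\in[0,\infty)^{k-1}$ put
$$\mathcal D_\theta(X)^2=\sigma^2(X)+\sum_{i<k}\theta_i\big(E[Z_iX]\big)^2.$$
At a common rate, the first-order conditions place every basic fund in the span of $\Sigma^{-1}\mu$ and the $k-1$ vectors $\Sigma^{-1}E[Z_ir]$. In a market with centered gains $Z_1,\dots,Z_k$ and $\mu=(1,\dots,1)$, the basic funds are proportional to
$$\big((1+\theta_1)^{-1},\dots,(1+\theta_{k-1})^{-1},1\big),$$
and these vectors span $\mathbb R^k$. This path-connected class of continuous deviation measures thus needs exactly $k$ funds.

## 8 Conclusions

For admissible deviation measures, every fund theorem that holds in all markets is assembled from two known ones: the one-fund theorem of [18] and the two-fund theorem of mean-variance analysis. Investors can share a fund when their optimal risky holdings are proportional, but only classical investors gain from combining funds. In a path-connected class, any departure from these two cases requires as many funds as instruments in suitable finite markets of every size. The corresponding classification without law invariance is not settled here, and the last example shows that it must be richer.
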